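\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\e}{\epsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Gw}{\Gamma_{\rm wide}}
\newcommand{\Gn}{\Gamma_{\rm narrow}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\title{The Range of Gaussian Tails for Linear Eigenvalue Statistics\\ of Random Band Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be an $n\times n$ real symmetric periodic random band matrix of bandwidth $b_n\to\infty$, with i.i.d.\ off-diagonal entries of finite fourth moment and i.i.d.\ diagonal entries of finite variance. We ask how far into the tails the central limit theorem for $\sqrt{b_n/n}\,\Tr\phi(M)$ stays valid on the logarithmic scale. For smooth decaying test functions we give a necessary and sufficient condition on the entries for Gaussian tails at level $x_n$. It covers $1\ll x_n\ll\sqrt n$, and $1\ll x_n\ll\sqrt{nb_n}$ if the diagonal is Gaussian. The Poincar\'e inequality gives Gaussian tails for $x_n\ll\sqrt n$, and this range is optimal. At level $y\sqrt n$ we compute the exact rate when the diagonal entries have exponential tails and the other entries have all exponential moments. There is one formula for $b_n\ll n^{2/3}$ and another for $b_n\gg n^{2/3}$, and an explicit example shows that they differ.
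\end{abstract}

\noindent\textbf{Keywords:} Band random matrix, linear eigenvalue statistics, moderate deviations, Poincar\'e inequality, relative entropy.

\section{Introduction:}

Random band matrices lie between random Schr\"odinger operators and Wigner matrices. Their local spectral behaviour changes when the bandwidth $b_n$ passes $\sqrt n$, as predicted by Fyodorov and Mirlin \cite{FM}. Their global behaviour is much less sensitive. For instance, the Semicircle Law holds for every growing bandwidth \cite{MPK}.

Li and Soshnikov \cite{LS} proved a Central Limit Theorem (CLT) for linear eigenvalue statistics when $\sqrt n\ll b_n\ll n$ and the entries satisfy the Poincar\'e inequality. Here $\alpha_n\ll\beta_n$ means $\alpha_n/\beta_n\to0$. Jana, Saha and Soshnikov \cite{JSS} gave a resolvent proof in the same regime, for test functions in the Sobolev space $H^s$, $s>5/2$. M.~Shcherbina \cite{Sh} then showed that $4+\e$ moments and $1\ll b_n\ll n$ are enough. So the limit law notices neither the Poincar\'e inequality nor the growth rate of $b_n$.

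Less is known about the tails. Concentration inequalities, such as those of \cite{GZ}, give upper bounds without the sharp constant, and Guionnet \cite{Gu} proved a large deviation upper bound for Gaussian band matrices. Moderate deviations were obtained for full Gaussian matrices by Dembo, Guionnet and Zeitouni \cite{DGZ}, for the counting function of Wigner matrices matching four moments of the GUE by D\"oring and Eichelsbacher \cite{DE}, and for tridiagonal matrices by Zhang \cite{Zh}. Bordenave and Caputo \cite{BC} showed that for Wigner matrices without Gaussian tails, large deviations of the spectral measure are caused by a sparse set of very large entries. We know of no sharp moderate deviation result for band matrices with $1\ll b_n\ll n$.

This article determines how far the Gaussian approximation of \cite{JSS} extends into the tails. Theorem \ref{thm1} is a necessary and sufficient condition, in the spirit of Ledoux's criterion for sums of independent vectors \cite{Le}. It shows that the Poincar\'e inequality gives Gaussian tails up to $o(\sqrt n)$ standard deviations, at every growing bandwidth. Theorem \ref{thm2} shows that this range cannot be enlarged, and finds the rate at its boundary for a class of entries that includes examples satisfying all the assumptions of \cite{JSS}. There the bandwidth does matter, and the critical value is $n^{2/3}$. The reason is that a deviation of order $\sqrt n$ has probability $e^{-cn}$, while moving $b_n$ consecutive diagonal entries of $M$ by an amount of order one has probability $e^{-cb_n^{3/2}}$. A narrow band can afford many such deformed stretches. A wide band, like a Wigner matrix, cannot afford one.

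The model is as follows. Let $b=b_n\to\infty$ be integers with $2b<n$, and put
\[
d_n(j,k)=\min\{|j-k|,n-|j-k|\},\qquad I_n^+=\{(j,k):1\le j\le k\le n,\ d_n(j,k)\le b\}.
\]
The set $I_n^+$ has $nb$ off-diagonal and $n$ diagonal elements. For $w\in\R^{I_n^+}$ let $M=M(w)$ be the symmetric matrix with $m_{jk}=m_{kj}=w_{jk}/\sqrt b$ for $(j,k)\in I_n^+$ and zeros elsewhere. The $w_{jk}$ are independent. They are distributed as $\xi$ off the diagonal and as $\zeta$ on it, where these two laws do not depend on $n$ and
\begin{equation}\label{moments}
\E\xi=\E\zeta=0,\qquad \E\xi^2=1,\qquad \E\xi^4<\infty,\qquad \E\zeta^2=\sigma^2<\infty .
\end{equation}
These assumptions are in force throughout. We write $X^\circ=X-\E X$ and
\[
\CM_n(\phi)=\sqrt{b/n}\,\Tr\phi(M),\qquad v_n(\phi)=\Var\CM_n(\phi).
\]
The semicircle law on $[-2\sqrt2,2\sqrt2]$ is denoted by $\rho_{sc}$. Its Stieltjes transform is $m(z)=\frac14(-z+\sqrt{z^2-8})$.

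\section{Main Results:}

Let $\CT$ be the linear space of real functions $\phi$ that belong to $H^s$ for some $s>5/2$ and satisfy $|\phi'(u)|+|\phi''(u)|\le C/(1+u^2)$ for some $C$. For $\phi\in\CT$ the sequence $v_n(\phi)$ is bounded, and whenever the CLT holds it converges to the variance $V(\phi)$ of the limit law (see Section \ref{sec:thm1}). We say that $\phi$ has a \emph{Gaussian tail at level $x=x_n$} if
\begin{equation}\label{G}
\frac{x^2}{-2\log\P(\CM_n^\circ(\phi)>x)}-v_n(\phi)\to0 ,
\end{equation}
with $\log0=-\infty$. If $v_n(\phi)\to V(\phi)>0$, this means $\log\P(\CM_n^\circ(\phi)>x)\sim-x^2/(2V(\phi))$. Put
\[
t=x\sqrt{b/n},\qquad \ell(u)=\min\{u^2/b,1\},
\]
and consider the two conditions
\begin{align}
nb\,\E\big[e^{Kt\ell(\xi)};\ t\ell(\xi)>1\big]&=o(x^2)\quad\text{for every }K>0,\label{L1}\\
n\,\E\big[e^{Kt\sqrt{\ell(\zeta)}};\ t\sqrt{\ell(\zeta)}>1\big]&=o(x^2)\quad\text{for every }K>0.\label{L2}
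\end{align}

\begin{thm}\label{thm1}
Let $M$ be the random band matrix defined above, and let $x\to\infty$.
\begin{enumerate}[(i)]
\item Suppose $x\ll\sqrt n$. Then \eqref{G} holds for all $\phi\in\CT$ if and only if \eqref{L1} and \eqref{L2} hold.
\item Suppose $\zeta$ is Gaussian, possibly zero, and $x\ll\sqrt{nb}$. Then \eqref{G} holds for all $\phi\in\CT$ if and only if \eqref{L1} holds.
\end{enumerate}
\end{thm}

Since $|\CM_n^\circ(\phi)|\le2\|\phi\|_\infty\sqrt{nb}$, part (ii) covers the whole moderate deviation range.

\begin{cor}\label{cor}
\begin{enumerate}[(i)]
\item If $\xi$ and $\zeta$ satisfy the Poincar\'e inequality, then \eqref{G} holds for $1\ll x\ll\sqrt n$ and all real $\phi\in H^s$, $s>3/2$.
\item Let $\zeta$ be Gaussian and $1\ll x\ll\sqrt{nb}$. Then \eqref{G} holds for all $\phi\in\CT$ exactly in the following ranges.
\[
\begin{array}{l|l}
\text{tail of $\xi$}&\text{range}\\\hline
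\text{sub-Gaussian, for example }\xi=\pm1&x\ll\sqrt{nb}\\
-\log\P(|\xi|>u)\asymp u^\gamma,\ 0<\gamma<2&x\ll\sqrt n\,b^{(\gamma-1)/2}\\
\P(|\xi|>u)\asymp u^{-p},\ p>4&x\ll\sqrt{n/b}\,\log b
\end{array}
\]
\end{enumerate}
\end{cor}

The behaviour at level $\sqrt n$ is governed by two constants. For a bounded measurable $\vt:\R\to\R$, consider the following version of Pastur's equation \cite{Pa}:
\begin{equation}\label{dyson}
g(u,z)=\Big(\vt(u)-z-\int_{u-1}^{u+1}g(u',z)\,du'\Big)^{-1},\qquad \Im z\ge2 .
\end{equation}
By Lemma \ref{lem:dyson} it has a unique bounded solution with $\Im g\ge0$, and $g(u,\cdot)$ is the Stieltjes transform of a probability measure $\rho_u^\vt$. If $\vt$ equals $s$ at the point $u$ and vanishes elsewhere, then $g(u,\cdot)=m/(1+sm)$. We call this measure $\rho^{(s)}$. Write $\rho(f)=\int f\,d\rho$, and define
\[
a=\rho_{sc}(\phi'),\qquad \Phi(\theta)=\int_0^\theta\rho^{(s)}(\phi')\,ds,\qquad
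\CF(\vt)=\int_0^1\!\!\int_\R\vt(u)\,\rho_u^{s\vt}(\phi')\,du\,ds,
\]
\[
\Gw=\sup_{\theta\ne0}\frac{\Phi(\theta)}{|\theta|},\qquad \Gn=\sup_{\vt}\frac{\CF(\vt)}{\|\vt\|_{L^1}} .
\]
The last supremum is over compactly supported step functions with $\|\vt\|_{L^1}>0$. Asymptotically, $\Phi(\theta)$ is the change of $\Tr\phi(M)$ when $\theta$ is added to one diagonal entry, and $b\,\CF(\vt)$ is its change when $\vt(j/b)$ is added to the $j$th diagonal entry for all $j$. Take $\vt=\theta\1_{[0,L]}$ and let $L\to0$ or $L\to\infty$. Lemma \ref{lem:dyson}(ii) gives
\begin{equation}\label{compare}
|a|\le\Gw\le\Gn\le\|\phi'\|_\infty,\qquad \Gn\ge\frac1{|\theta|}\int\big(\phi(\lambda+\theta)-\phi(\lambda)\big)\,d\rho_{sc}(\lambda).
\end{equation}

\begin{thm}\label{thm2}
Let $M$ be the random band matrix defined above. Assume the following:
\begin{enumerate}[(i)]
\item $\E e^{K|\xi|}<\infty$ for every $K$.
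\item $\log\P(\zeta>u)\sim\log\P(\zeta<-u)\sim-\alpha u$ as $u\to\infty$, where $0<\alpha<\infty$.
\item $\phi\in\CT$ and $\Gw>0$.
\item Either $b\gg n^{2/3}$, in which case put $\Gamma=\Gw$, or $b\ll n^{2/3}$, in which case put $\Gamma=\Gn$.
\end{enumerate}
Then for every $y>0$,
\[
-\frac1n\log\P\big(\CM_n^\circ(\phi)>y\sqrt n\big)=\sup_{0\le\tau<\alpha/\Gamma}\Big\{\tau y-\frac{\tau^2}2\big(v_n(\phi)-\sigma^2a^2\big)-\log\E e^{\tau a\zeta}\Big\}+o(1).
\]
For $\phi(\lambda)=-1/(1+\lambda^2)$ one has $\Gw=\frac1{12}<\frac{3-\sqrt3}{12}\le\Gn$.
\end{thm}

If $\phi$ is even and $v_n(\phi)\to V>0$, the rate is $y^2/(2V)$ for $y\le\alpha V/\Gamma$, and then continues linearly with slope $\alpha/\Gamma$. So the Gaussian tail ends exactly at level $(\alpha V/\Gamma)\sqrt n$. Gaussian $\xi$ and two-sided exponential $\zeta$ satisfy (i), (ii) and the Poincar\'e inequality. Hence $x\ll\sqrt n$ cannot be replaced by $x=O(\sqrt n)$ in Corollary \ref{cor}(i). Note that the transition lies inside the range $\sqrt n\ll b\ll n$ of \cite{JSS}, on which the CLT does not change. We do not treat $b\asymp n^{2/3}$.

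\section{Proof of Theorem \ref{thm1}:}\label{sec:thm1}

We compute the Laplace transform from its representation by relative entropy, as in the approach of Dupuis and Ellis \cite{DuE}. The entries are revealed in a random order, a device used for normal approximation by Chatterjee \cite{Ch}. Let $P=\bigotimes_{e\in I_n^+}P_e$ be the law of $w$, let $H(Q|P)$ denote relative entropy, and put
\[
F(w)=\Tr\phi(M(w)),\qquad \beta=\frac tb=\frac x{\sqrt{nb}},\qquad \mu=\frac t{\sqrt b}=\frac x{\sqrt n}.
\]
Then $x\CM_n=tF$, and $F^\circ$ always means $F-\E_PF$. Constants may depend on $\phi$, on the two laws and on the sequences $b_n,x_n$, but not on $n$. For sufficiency we work under the assumption
\begin{equation}\label{H}
x\ge1\ \text{ and }\ \eqref{L1},\ \text{ and either }\ \big[\mu\to0\text{ and }\eqref{L2}\big]\ \text{ or }\ \big[\beta\to0\text{ and $\zeta$ is Gaussian}\big].
\end{equation}

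There are two ingredients. The first says that a measure of small entropy can be coupled closely with $P$. Closeness is measured by
\[
\Delta(w,\tilde w)=\sum_{e:\,w_e\ne\tilde w_e}\Big(\frac1b+\ell(w_e)+\ell(\tilde w_e)\Big).
\]

\begin{prop}\label{prop:couple}
Assume \eqref{H}. For every probability measure $Q$ on $\R^{I_n^+}$ there are $X\sim Q$ and $\tilde X\sim P$ with $t\,\E\Delta(X,\tilde X)\le H(Q|P)+Cx^2$.
\end{prop}

The second says that such a coupling hardly changes the martingale increments of $F$. For $R\subset I_n^+$ and $e\in I_n^+$, fix the entries in $R\setminus\{e\}$ at their values in $w$, fix the entry $e$ at $u$, and integrate $F$ over the other entries with respect to $P$. Subtract the $P_e$-mean in $u$, and call the result $g_{R,e}(w;u)$. Put
\[
\psi_{R,e}(w)=\log\int e^{tg_{R,e}(w;u)}P_e(du)\ge0,\qquad v_{R,e}(w)=\int g_{R,e}(w;u)^2P_e(du).
\]
These functions depend on $R$ only through $R\setminus\{e\}$.

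\begin{prop}\label{prop:key}
Assume \eqref{H}, and let $\phi\in\CT$ and $\e>0$. For all large $n$, all $R\subset I_n^+$ and all pairs of random vectors $(X,\tilde X)$ with $\tilde X\sim P$,
\[
\sum_e\E\Big|\psi_{R,e}(X)-\frac{t^2}2v_{R,e}(\tilde X)\Big|\le\e\big(x^2+t\,\E\Delta(X,\tilde X)\big),\qquad t^2\sum_e\E v_{R,e}(\tilde X)\le Cx^2 .
\]
\end{prop}

Both propositions are proved in the appendix.

\begin{proof}[Proof of Theorem \ref{thm1}:]
In Section \ref{sec:laplace} we show that under \eqref{H}, for every $\phi\in\CT$, the sequence $v_n(\phi)$ is bounded and
\begin{equation}\label{laplace}
\log\E e^{x\CM_n^\circ(\phi)}=\frac{x^2}2v_n(\phi)+o(x^2).
\end{equation}
Pass to a subsequence on which $v_n(\phi)\to V$, and apply \eqref{laplace} to $\tau\phi$ for all $\tau\in\R$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $x^{-2}\log\P(\CM_n^\circ(\phi)>x)\to-1/(2V)$, where the limit is $-\infty$ if $V=0$. This proves \eqref{G}. Necessity is proved in Section \ref{sec:lower}.
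\end{proof}

For $x=1$ we have $t<1$, so \eqref{H} holds automatically. Then \eqref{laplace} shows that $\CM_n^\circ(\phi)^2$ is uniformly integrable. This is why $v_n(\phi)\to V(\phi)$ whenever the CLT holds.

\subsection{Proof of equation \eqref{laplace}:}\label{sec:laplace}

Let $U=(U_e)$ be independent and uniform on $[0,1]$, and let $R(u)=\{e:U_e<u\}$. For fixed $U$, the sum $F^\circ(w)=\sum_eg_{R(U_e),e}(w;w_e)$ is a martingale decomposition under $P$. Hence
\begin{equation}\label{mart}
\E_P\exp\Big(tF^\circ-\sum_e\psi_{R(U_e),e}\Big)=1,\qquad
x^2v_n(\phi)=t^2\int_0^1\sum_e\E v_{R(u),e}(\tilde X)\,du ,
\end{equation}
where the second identity has been averaged over $U$, and $\tilde X\sim P$ is independent of $U$. By Proposition \ref{prop:key}, $v_n(\phi)\le C$.

\medskip\noindent\textbf{Upper bound.}
Let $Q$ be proportional to $e^{tF}P$, let $H=H(Q|P)$, and take the coupling of Proposition \ref{prop:couple} independent of $U$. Apply the entropy inequality $\E_Qf\le H+\log\E_Pe^f$ to the exponent in \eqref{mart} and average over $U$. With the two propositions this gives
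\begin{equation}\label{upper}
t\,\E_QF^\circ-H\le\int_0^1\sum_e\E\psi_{R(u),e}(X)\,du\le\frac{x^2}2v_n(\phi)+o(1)(x^2+H).
\end{equation}
The left side equals $\log\E_Pe^{tF^\circ}\ge0$, so $2t\,\E_QF^\circ-H\ge H$. Inequality \eqref{upper} also holds for $2\phi$ with the same $Q$. Therefore $H\le Cx^2+o(1)H$. Since $F$ is bounded, $H$ is finite, and so $H\le Cx^2$. Now \eqref{upper} is the upper bound in \eqref{laplace}.

\medskip\noindent\textbf{Lower bound.}
Fix $\delta\in(0,1)$. Given $U$, sample the entries of $X$ in increasing order of $U_e$. Use the law $\exp\big(tg_{R(U_e),e}(X;u)-\psi_{R(U_e),e}(X)\big)P_e(du)$ if $U_e<1-\delta$, and $P_e$ otherwise. Call the resulting law $Q^U$, and let $\bar H=\E H(Q^U|P)<\infty$. The increments with $U_e\ge1-\delta$ are still centred under $Q^U$. The entropy inequality therefore gives
\begin{align}
\log\E_Pe^{tF^\circ}\ge\E\big[t\,\E_{Q^U}F^\circ-H(Q^U|P)\big]&=\E\sum_{e:\,U_e<1-\delta}\psi_{R(U_e),e}(X)\nonumber\\
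&=\int_0^{1-\delta}\E\sum_{e\notin R(u)}\psi_{R(u),e}(X)\,\frac{du}{1-u}.\label{lower}
\end{align}
The last step holds because the law of $(R(u),X_{R(u)})$ given $U_e=u'$ is the same for all $u'\ge u$.

Apply the two propositions conditionally on $U$. The resulting $\tilde X$ has law $P$ given $U$, so it is independent of $U$. Hence the integral in \eqref{lower} equals
\begin{equation}\label{lower2}
\frac{t^2}2\int_0^{1-\delta}\sum_e\E v_{R(u),e}(\tilde X)\,du+o(1)(x^2+\bar H)=\frac{x^2}2v_n(\phi)+O(\delta x^2)+o(1)(x^2+\bar H).
\end{equation}
By convexity of the logarithmic Laplace transform, the entropy of one tilted step is at most $\log\int e^{2tg}dP_e$, which is the function $\psi$ for $2\phi$. By the chain rule, $\bar H$ is at most the integral in \eqref{lower} formed with $2\phi$ and the same $X$. As in \eqref{lower2}, this gives $\bar H\le Cx^2+o(1)\bar H$, so $\bar H\le Cx^2$. Let $n\to\infty$ and then $\delta\to0$ in \eqref{lower} and \eqref{lower2}. This proves \eqref{laplace}.

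\medskip
We shall need one extension. Let $M^0$ be $M$ with its diagonal set to zero, and let $v_n^0=\frac bn\Var\Tr\phi(M^0)$. Suppose that $\xi$ has all exponential moments. Then for fixed $\tau$ and $B$, uniformly over $\theta\in\R^n$ with $\|\theta\|_1\le Bn/\sqrt b$,
\begin{equation}\label{deformed}
\frac1n\log\E\exp\Big(\tau\sqrt b\,\big[\Tr\phi(M^0+\diag\theta)\big]^\circ\Big)=\frac{\tau^2}2v_n^0+o(1).
\end{equation}
To see this, take $\zeta=0$ and $x=\sqrt n$, so that $t=\sqrt b$. Condition \eqref{L1} holds because $t\ell(\xi)\le|\xi|$, and $t\ell(\xi)>1$ implies $|\xi|>b^{1/4}$. Repeat the argument above for $\tau\phi$, with the diagonal included in $R(u)$ from the start and with sums over off-diagonal $e$ only. Give $X$ the diagonal $\sqrt b\,\theta$ and give $\tilde X$ the diagonal $0$. This adds at most $t(n/b+\|\theta\|_1)=O(x^2)$ to $t\Delta(X,\tilde X)$, and nothing else changes.

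\subsection{A lower bound when \eqref{L1} or \eqref{L2} fails:}\label{sec:lower}

As in \cite{BC}, we produce the deviation by planting large entries. If \eqref{L1} fails, let $J$ be the set of off-diagonal indices, $p$ the law of $\xi$, and $\ell_*=\ell$. If instead \eqref{L2} fails and $x\ll\sqrt n$, let $J$ be the diagonal, $p$ the law of $\zeta$, and $\ell_*=\sqrt\ell$. In both cases $x^2/|J|\to0$ and $\beta\to0$. Pass to a subsequence, and replace $M$ by $-M$ if necessary. Then there are $K,c>0$ such that
\[
Z:=\int_Se^{Kt\ell_*}dp\ge\frac{cx^2}{|J|},\qquad S=\{u>0:t\ell_*(u)>1\}.
\]
Fix a large $B$, and put
\[
\nu=Z^{-1}e^{Kt\ell_*}\1_S\,p,\qquad \kappa=\int t\ell_*\,d\nu\ge1,\qquad \eta=\frac{Bx^2}{|J|\kappa}\to0 .
\]
For $0\le s\le1$, let $Q_s$ be the product measure obtained from $P$ by giving the entries in $J$ the law $(1-s\eta)p+s\eta\nu$. Since $\eta\,d\nu/dp\le(B/c)e^{Kt\ell_*}$,
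\begin{equation}\label{cost}
H(Q_1|P)\le|J|\Big(\eta+\eta\int\log\Big(1+\eta\frac{d\nu}{dp}\Big)d\nu\Big)\le Bx^2\big(1+K+\log(1+B/c)\big).
\end{equation}

We use the test function $\phi(u)=(u-1)/(1+u^2)=(\Re-\Im)(u-i)^{-1}$, which lies in $\CT$. For $e=(j,k)$, let $w^{e\to u}$ be $w$ with the entry $e$ set to $u$, and let $G=(M(w^{e\to0})-i)^{-1}$. Note that $m(i)=i/2$ and $m'(i)=-1/6$. Let $\delta_e$ be the largest modulus of an entry of $G-m(i)I$ or $G^2-m'(i)I$ with both indices in $\{j,k\}$.

Setting the entry to $u=\theta\sqrt b$ multiplies $\det(M-z)$ by $(1+\theta G_{jk})^2-\theta^2G_{jj}G_{kk}$ if $j\ne k$, and by $1+\theta G_{jj}$ if $j=k$. Taking logarithmic derivatives at $z=i$, we obtain
\begin{equation}\label{defect}
F(w^{e\to u})-F(w^{e\to0})=
\begin{cases}
\dfrac{2\theta^2}{3(4+\theta^2)}+O\Big(\delta_e\ell(u)+|(G^2)_{jk}|\sqrt{\ell(u)}\Big),&j\ne k,\\[3mm]
\dfrac{2\theta+\theta^2}{3(4+\theta^2)}+O\Big(\delta_e\sqrt{\ell(u)}\Big),&j=k.
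\end{cases}
\end{equation}
For small $\delta_e$ this holds because the two factors equal $(1+\theta^2/4)(1+O(\delta_e))$ and $(1+i\theta/2)(1+O(\delta_e))$. For $\delta_e$ bounded below it follows from Taylor's formula and Lemma \ref{lem:matrix}(i). For $u>0$ the main term in \eqref{defect} is at least $\frac2{15}\ell_*(u)$.

The following estimates hold under $Q_s$, uniformly in $s$. The obvious coupling of $Q_s$ with the law of the entries of $M^0$ has
\[
\E\Delta\le C\big(n/b+|J|\eta\kappa/t\big)=C(n/b+Bn\beta)=o(n).
\]
Also $\E\ell(w_e)=O(1/b)$ off the diagonal and $\E\ell(w_e)=o(1)$ on it. By Lemma \ref{lem:matrix}(ii), setting $w_e$ to zero changes the entries of the resolvent and of its square by $O(\sqrt{\ell(w_e)})$. The rows of these two matrices have norm at most one. Hence the average of $\E(|G_{jk}|^2+|(G^2)_{jk}|^2)$ over off-diagonal $e$ is $O(1/b)$. By Lemma \ref{lem:matrix}(ii), and Lemma \ref{lem:dyson}(iii) with $\theta=0$, the average of $\E\delta_e$ over $J$ tends to zero.

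Now
\[
\frac d{ds}\E_{Q_s}F=\eta\sum_{e\in J}\E_{Q_s}\int\big[F(w^{e\to u})-F(w^{e\to0})\big](\nu-p)(du).
\]
By \eqref{defect}, the integral against $\nu$ is on average at least $(\frac2{15}-o(1))\kappa/t$. In the off-diagonal case we use here that $\sqrt{\ell/b}\le\sqrt\beta\,\ell$ on $S$. The integral against $p$ is on average $O(1/b)=O(\beta/t)$ in the off-diagonal case, and $O(b^{-1/2})=O(\mu/t)$ in the diagonal case. Both are $o(\kappa/t)$. Since $|J|\eta\kappa/t=Bx\sqrt{n/b}$, we get
\[
\E_{Q_1}\CM_n(\phi)-\E_P\CM_n(\phi)\ge\big(\tfrac2{15}-o(1)\big)Bx .
\]
The Efron--Stein inequality, \eqref{defect} and \eqref{moments} give
\[
\Var_{Q_1}\CM_n(\phi)\le C\,\frac bn\Big(\frac nb+|J|\eta\int\ell_*^2\,d\nu\Big)\le C(1+Bt)=o(x^2),
\]
because $t\le x$ and $x\to\infty$. So the event $A=\{\CM_n^\circ(\phi)>Bx/10\}$ has $Q_1(A)\to1$. The inequality $\log P(A)\ge-(H(Q_1|P)+\log2)/Q_1(A)$ and \eqref{cost} give
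\[
\liminf x^{-2}\log P(A)\ge-B\big(1+K+\log(1+B/c)\big).
\]
On the other hand, \eqref{G} for $10\phi/B$ would give $\limsup x^{-2}\log P(A)\le-B^2/(200\sup_nv_n(\phi))$. For large $B$ this is a contradiction. Theorem \ref{thm1} is proved.

\subsection{Proof of Corollary \ref{cor}:}

Suppose that $\E e^{c|\xi|^\gamma}<\infty$ for some $c>0$ and $0<\gamma\le2$, and that $t\ll b^{\gamma/2}$. Then $t\ell(\xi)\le tb^{-\gamma/2}|\xi|^\gamma$, and $t\ell(\xi)>1$ implies $|\xi|>\beta^{-1/2}$. So the expectation in \eqref{L1} is $o(\beta^2)$, as required. For power tails it is at most $Ce^{Kt}\beta^{p/2}$, which is $o(\beta^2)$ if $t\ll\log b$. Conversely, for $t>1$ it is at least $e^{Kt}\P(|\xi|>\sqrt b)$. This proves (ii).

The Poincar\'e inequality implies a finite exponential moment. The argument above with $\gamma=1$, and the bound $t\sqrt{\ell(\zeta)}\le\mu|\zeta|$, then give \eqref{L1} and \eqref{L2} for $x\ll\sqrt n$. So \eqref{laplace} holds on $\CT$.

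To enlarge the class of test functions we use the modified logarithmic Sobolev inequality of Bobkov and Ledoux \cite{BL}. With Herbst's argument it says the following. For a product of measures with a common Poincar\'e constant there are $c,C>0$ such that $\log\E e^{f^\circ}\le C\sup|\nabla f|^2$ for all bounded $C^1$ functions $f$ with $\max_e\sup|\partial_ef|\le c$. Thus for $\chi\in H^s$, $s>3/2$, and large $n$, we have $\log\E e^{x\CM_n^\circ(\chi)}\le Cx^2\|\chi'\|_\infty^2$. Also $v_n(\chi)\le C\|\chi'\|_\infty^2$ by the Poincar\'e inequality. For conjugate exponents $p,p'$, H\"older's inequality gives
\begin{equation}\label{holder}
p\log\E e^{A/p}-\frac p{p'}\log\E e^{-p'B/p}\le\log\E e^{A+B}\le\frac1p\log\E e^{pA}+\frac1{p'}\log\E e^{p'B}.
\end{equation}
Write $\phi=\phi_1+\chi$ with $\phi_1\in C_c^\infty$, and take $A=x\CM_n^\circ(\phi_1)$ and $B=x\CM_n^\circ(\chi)$. Let $n\to\infty$, then $\|\chi'\|_\infty\to0$, then $p\to1$. This extends \eqref{laplace}, and hence \eqref{G}, to $H^s$.

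\section{Proof of Theorem \ref{thm2}:}

Given the diagonal, \eqref{deformed} describes the remaining fluctuations. So we have to study the conditional mean. For $\theta\in\R^n$ put
\[
\CF_n(\theta)=\E\Tr\phi(M^0+\diag\theta)-\E\Tr\phi(M^0).
\]
Its partial derivatives are $\E\phi'(M^0+\diag\theta)_{jj}$. Hence $|\CF_n(\theta)-\CF_n(\theta')|\le\|\phi'\|_\infty\|\theta-\theta'\|_1$.

\begin{prop}\label{prop:mean}
Under the assumptions of Theorem \ref{thm2}, fix $B$ and $L$. Statements (i) and (ii) hold uniformly for $\|\theta\|_1\le Bn/\sqrt b$ and $\|\theta'\|_\infty\le L/\sqrt b$.
\begin{enumerate}[(i)]
\item $\CF_n(\theta+\theta')=\CF_n(\theta)+a\sum_j\theta_j'+o(n/\sqrt b)$.
\item $\CF_n(\theta)\le(\Gamma+o(1))\|\theta\|_1$.
\item For $h>0$ and $\Gamma'<\Gamma$ there are vectors $\theta^*$, with coordinates in a fixed finite set, such that $\|\theta^*\|_1\sim hn/\sqrt b$ and $\CF_n(\theta^*)\ge\Gamma'\|\theta^*\|_1$ for large $n$.
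\end{enumerate}
\end{prop}

\begin{proof}
On the segment from $\theta$ to $\theta+\theta'$ the $\ell^1$ norm is $o(n)$. Lemma \ref{lem:dyson}(ii) and (iii), with $\vt'=0$, give $\sum_j|\partial_j\CF_n-a|=o(n)$ on this segment. This proves (i).

Let $\bar\theta$ be the function of period $n/b$ that equals $\theta_j$ on $[j/b,(j+1)/b)$. By Lemma \ref{lem:dyson}(iii),
\begin{equation}\label{Fn}
\CF_n(\theta)=b\int_0^1\!\!\int_0^{n/b}\bar\theta(u)\,\rho_u^{s\bar\theta}(\phi')\,du\,ds+o(1)\|\theta\|_1 .
\end{equation}

Suppose $b\gg n^{2/3}$. Then
\[
\int2^{-|u-u'|}|\bar\theta(u')|\,du'\le C\|\theta\|_1/b\le CBn/b^{3/2}\to0 .
\]
Use Lemma \ref{lem:dyson}(ii) to compare $s\bar\theta$ with $s\bar\theta\1_{\{u\}}$. It allows us to replace $\rho_u^{s\bar\theta}$ by $\rho^{(s\bar\theta(u))}$ in \eqref{Fn}. So $\CF_n(\theta)=\sum_j\Phi(\theta_j)+o(1)\|\theta\|_1$, which gives (ii). For (iii), choose a number $\theta_0$ with $\Phi(\theta_0)>\Gamma'|\theta_0|$, and place it at $\lfloor hn/(\sqrt b\,|\theta_0|)\rfloor$ sites.

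Suppose $b\ll n^{2/3}$. Let $\vt_k$ be the restriction of $\bar\theta$ to $k$ consecutive periods. By Lemma \ref{lem:dyson}(ii), $\CF(\vt_k)/k$ tends to the double integral in \eqref{Fn} as $k\to\infty$. Since $\CF(\vt_k)\le\Gn k\|\theta\|_1/b$, we get (ii). For (iii), choose a step function $\vt$ with $\CF(\vt)>\Gamma'\|\vt\|_{L^1}$, and put
\[
N=\Big\lfloor\frac{hn}{b^{3/2}\|\vt\|_{L^1}}\Big\rfloor\to\infty .
\]
Let $\theta^*$ consist of $N$ translates of the vector $(\vt(j/b))_j$, spaced $\lfloor n/N\rfloor\gg b$ apart. By Lemma \ref{lem:dyson}(ii), each translate contributes $b(\CF(\vt)+o(1))$ to \eqref{Fn}. It contributes $b(\|\vt\|_{L^1}+o(1))$ to $\|\theta^*\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}:]
It is enough to argue along subsequences on which $v_n^0\to V_0$ and $v_n(\phi)\to V$. Put
\[
\Lambda(\tau)=\frac{V_0\tau^2}2+\log\E e^{\tau a\zeta},\qquad I(y)=\sup_{0\le\tau<\alpha/\Gamma}\{\tau y-\Lambda(\tau)\}.
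\]
By \eqref{compare}, $\Lambda$ is finite and smooth for $|\tau|<\alpha/\Gamma$. Let $\theta_j=w_{jj}/\sqrt b$. Proposition \ref{prop:mean}(i) and the Lipschitz bound give $\limsup\frac{\sqrt b}n|\E\CF_n(\theta)|\le C\,\E[|\zeta|;|\zeta|>L]$ for every $L$. So this limit is zero, and
\[
Y_n:=\frac{\CM_n^\circ(\phi)}{\sqrt n}=Z_n+\frac{\sqrt b}n\CF_n(\theta)+o(1),\qquad Z_n=\frac{\sqrt b}n\big(F-\E[F|\theta]\big).
\]

\noindent\textbf{Upper bound.}
Let $\Omega_B=\{\sum_j|w_{jj}|\le Bn\}$. Split the diagonal entries according to whether $|w_{jj}|\le L$. By \eqref{deformed} and Proposition \ref{prop:mean}(i) and (ii), for $0\le\tau<\alpha/\Gamma$,
\[
\limsup\frac1n\log\E\big[e^{n\tau Y_n};\Omega_B\big]\le\frac{V_0\tau^2}2+\log\E\exp\big(\tau a\zeta\1_{|\zeta|\le L}+\tau\Gamma|\zeta|\1_{|\zeta|>L}\big).
\]
Since $\tau\Gamma<\alpha$, the right side tends to $\Lambda(\tau)$ as $L\to\infty$. Moreover $\limsup\frac1n\log\P(\Omega_B^c)\to-\infty$ as $B\to\infty$. Markov's inequality gives $\limsup\frac1n\log\P(Y_n>y)\le-I(y)$.

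\medskip\noindent\textbf{Lower bound.}
Take $\theta^*$ from Proposition \ref{prop:mean}(iii). Its support $S$ has $o(n)$ elements. For $0<\e<1$, let $A$ be the event that $|\theta_j-\theta_j^*|\le\e|\theta_j^*|$ for $j\in S$ and $|w_{jj}|\le L$ for $j\notin S$. By assumption (ii),
\[
\liminf\frac1n\log\P(A)\ge-\alpha h+\log\P(|\zeta|\le L).
\]
On $A$ we have $Y_n\ge Y_n'+(\Gamma'-\e\|\phi'\|_\infty)h-o(1)$, where $Y_n'=Z_n+\frac an\sum_{j\notin S}w_{jj}$. By \eqref{deformed}, for all real $\tau$,
\[
\frac1n\log\E\big[e^{n\tau Y_n'}\,\big|\,A\big]\to\Lambda_L(\tau):=\frac{V_0\tau^2}2+\log\E\big[e^{\tau a\zeta}\,\big|\,|\zeta|\le L\big].
\]
The G\"artner--Ellis theorem gives $\liminf\frac1n\log\P(Y_n'>\Lambda_L'(\tau)-\e\,|\,A)\ge\Lambda_L(\tau)-\tau\Lambda_L'(\tau)$. Let $L\to\infty$, $\e\to0$ and $\Gamma'\to\Gamma$. We obtain
\[
\liminf\frac1n\log\P(Y_n>y)\ge-\alpha h+\Lambda(\tau)-\tau\Lambda'(\tau)
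\]
whenever $0\le\tau<\alpha/\Gamma$, $h>0$ and $\Lambda'(\tau)+\Gamma h>y$. If $\Lambda'(\tau)=y$ for some such $\tau$, let $h\to0$. Otherwise $\Lambda'<y$ on $[0,\alpha/\Gamma)$, and we let $h\downarrow(y-\Lambda'(\tau))/\Gamma$ and then $\tau\uparrow\alpha/\Gamma$. In both cases the bound becomes $-I(y)$.

\medskip\noindent\textbf{The variance.}
We have shown that $-\frac1n\log\P(Y_n>y)\to I(y)$ for every $y>0$. As $y\to0$, $y^2/(2I(y))\to\Lambda''(0)=V_0+\sigma^2a^2$. So if $y_n\to0$ slowly enough, the fraction in \eqref{G} at level $x=y_n\sqrt n$ tends to $V_0+\sigma^2a^2$. Both laws have an exponential moment, so Theorem \ref{thm1} applies at this level. Hence $V_0=V-\sigma^2a^2$, and the formula follows.

\medskip\noindent\textbf{The example.}
Let $\phi(\lambda)=-\Im(\lambda-i)^{-1}$. Then $\rho^{(s)}(\phi')=\Im\big[m'(i)/(1+sm(i))^2\big]$, so
\[
\Phi(\theta)=\Im\frac{\theta m'(i)}{1+\theta m(i)}=\frac{\theta^2}{3(4+\theta^2)},\qquad \Gw=\frac1{12}.
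\]
Since $\Im m(-3+i)=(\sqrt3-1)/4$, the choice $\theta=3$ in \eqref{compare} gives $\Gn\ge\frac13\big(\frac12-\frac{\sqrt3-1}4\big)=\frac{3-\sqrt3}{12}$.
\end{proof}

\section{Appendix}

We first collect the matrix estimates, and then prove Propositions \ref{prop:couple} and \ref{prop:key}. The Frobenius norm is denoted by $\|\cdot\|_{Fb}$.

\begin{lem}\label{lem:matrix}
Let $\phi\in\CT$, $F=\Tr\phi(M)$ and $q_e=b\,\partial_e^2F$.
\begin{enumerate}[(i)]
\item $|\partial_eF|\le C/\sqrt b$ and $|q_e|\le C$. Changing one entry changes $F$ by at most $C$.
\item If $f\in C^1$ vanishes at $\pm\infty$ and $|f'(u)|\le C/(1+u^2)$, then
\[
\|f(M(w))-f(M(\tilde w))\|_{Fb}^2\le C_f\sum_e\ell(w_e-\tilde w_e)\le2C_f\Delta(w,\tilde w).
\]
\item For every $\e>0$, the sum over off-diagonal $e$ satisfies
\[
\sum_e\big(q_e(w)-q_e(\tilde w)\big)^2\le\e\,nb+C_\e b\,\Delta(w,\tilde w).
\]
If $w$ and $\tilde w$ differ only at $e$, then $|q_e(w)-q_e(\tilde w)|\le\e+C_\e|w_e-\tilde w_e|/\sqrt b$.
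\item Under $P$, $\E|\phi'(M)_{jk}|^4\le C/b^2$ for $j\ne k$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:dyson}
Let $\vt,\vt'$ be bounded measurable functions, and let $f\in C_0(\R)$.
\begin{enumerate}[(i)]
\item Equation \eqref{dyson} has a unique bounded solution with $\Im g\ge0$, and $g(u,\cdot)$ is the Stieltjes transform of a probability measure $\rho_u^\vt$.
\item For every $\e>0$ there is $C_\e$, depending only on $\e$ and $f$, such that
\[
|\rho_u^\vt(f)-\rho_u^{\vt'}(f)|\le\e+C_\e\Big(|\vt-\vt'|(u)+\int2^{-|u-u'|}|\vt-\vt'|(u')\,du'\Big).
\]
\item With $\bar\theta$ as in \eqref{Fn}, $\E|f(M^0+\diag\theta)_{jj}-\rho_u^{\bar\theta}(f)|\to0$ uniformly in $\theta\in\R^n$, in $j$, and in $u\in[j/b,(j+1)/b)$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:matrix}:]
\textbf{Proof of (i):} For $e=(j,k)$ let $E_e$ have ones at $(j,k)$ and $(k,j)$ and zeros elsewhere. Let $\lambda_l$ and $u_l$ be the eigenvalues and orthonormal eigenvectors of $M$, and let $D(\lambda,\lambda')$ be the divided difference of $\phi'$. Then
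\begin{equation}\label{derivs}
\partial_eF=\frac{\Tr\phi'(M)E_e}{\sqrt b},\qquad q_e=\sum_{l,l'}D(\lambda_l,\lambda_{l'})\langle u_l,E_eu_{l'}\rangle^2 .
\end{equation}
The weights in the last sum add up to at most $2$. This gives the first two bounds. By interlacing, a perturbation of rank two changes $F$ by at most $2\|\phi'\|_{L^1}$.

\medskip\noindent\textbf{Proof of (ii):} As a function of $\arctan u\in\R/\pi\mathbb Z$, $f$ is Lipschitz. So $|f(u)-f(u')|\le C|(u-i)^{-1}-(u'-i)^{-1}|$. In view of the identity
\[
\|f(M)-f(\tilde M)\|_{Fb}^2=\sum_{l,l'}|f(\lambda_l)-f(\tilde\lambda_{l'})|^2\langle u_l,\tilde u_{l'}\rangle^2,
\]
it is enough to treat $f(u)=(u-i)^{-1}$. First change the entries with $|w_e-\tilde w_e|\le\sqrt b$, and use the resolvent identity. Changing the remaining $N$ entries changes the resolvent by a matrix of rank at most $2N$ and norm at most $2$.

\medskip\noindent\textbf{Proof of (iii):} Since $D\in C_0(\R^2)$, it is a uniform limit of finite sums of products $f_1(\lambda)f_2(\lambda')$ with $f_1,f_2\in C_c^\infty$. For such a product the sum in \eqref{derivs} equals $\Tr f_1(M)E_ef_2(M)E_e$. Hence there is a finite set of functions $f\in C_c^\infty$, depending on $\e$, such that
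\[
|q_e(w)-q_e(\tilde w)|\le\e+\sum_f\ \max_{j',k'\in\{j,k\}}\big|f(M(w))_{j'k'}-f(M(\tilde w))_{j'k'}\big| .
\]
Each index $j$ lies in $2b$ off-diagonal pairs. Both claims now follow from (ii).

\medskip\noindent\textbf{Proof of (iv):} Let $M_j$ be $M$ with the off-diagonal entries of row and column $j$ set to zero. Duhamel's formula gives
\[
(e^{isM})_{jk}=i\int_0^s(e^{i(s-r)M})_{jj}\sum_{l\ne j}m_{jl}(e^{irM_j})_{lk}\,dr .
\]
The unit vector $((e^{irM_j})_{lk})_l$ is independent of $(m_{jl})_{l\ne j}$. So the inner sum has $L^4$ norm at most $C/\sqrt b$, and $\|(e^{isM})_{jk}\|_{L^4}\le C|s|/\sqrt b$. The claim follows by Fourier inversion, because $\int s^2|\hat\phi(s)|\,ds<\infty$ for $\phi\in\CT$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dyson}:]
\textbf{Proof of (i):} On bounded functions with $\Im g\ge0$, the right side of \eqref{dyson} is bounded by $1/2$ and is a contraction with constant $1/2$ in the supremum norm. Start the iteration at $g=m$. Each later iterate is the Stieltjes transform of a probability measure with mean $\vt(u)$ and variance $2$. By tightness, the limit is also the Stieltjes transform of a probability measure.

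\medskip\noindent\textbf{Proof of (ii):} The functions $(\lambda-z)^{-1}$ with $|\Im z|\ge2$ span a dense subspace of $C_0(\R)$. So in (ii) and (iii) it is enough to treat $f=(\lambda-z)^{-1}$ with $\Im z\ge2$. Let $g,g'$ be the two solutions, and let $\chi=\frac14\1_{[-1,1]}$. Then $|g-g'|\le|\vt-\vt'|+\chi*|g-g'|$. The convolution power $\chi^{*l}$ is bounded by $2^{-l-1}$ and supported in $[-l,l]$, so $\sum_{l\ge1}\chi^{*l}(u)\le2^{-|u|}$. Iterating the inequality gives the claim.

\medskip\noindent\textbf{Proof of (iii):} Let $G$ be the resolvent of $M^0+\diag\theta$ at $z$, and let $G^{(j)}$ be that of the minor without row and column $j$. The Schur complement formula gives
\[
G_{jj}=(\theta_j-z-\Sigma_j)^{-1},\qquad \Sigma_j=\sum_{k,l\ne j}m_{jk}G^{(j)}_{kl}m_{lj},\qquad \Im\Sigma_j\ge0 .
\]
Write $k\sim j$ if $0<d_n(j,k)\le b$. Given $G^{(j)}$, the variable $\Sigma_j$ has mean $b^{-1}\sum_{k\sim j}G^{(j)}_{kk}$ and variance $O(1/b)$. The matrix $G-G^{(j)}$, with $G^{(j)}$ extended by zeros, has rank one and norm at most one. So $\E|\Sigma_j-b^{-1}\sum_{k\sim j}G_{kk}|=O(b^{-1/2})$.

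The integral in \eqref{dyson} is $1$-Lipschitz in $u$. Hence $g$ is constant up to $O(1/b)$ on each interval $[j/b,(j+1)/b)$, and on this interval the integral equals $b^{-1}\sum_{k\sim j}g(k/b,z)+O(1/b)$. Therefore $\delta=\max_j\E|G_{jj}-g(j/b,z)|$ satisfies $\delta\le\frac14\big(2\delta+O(b^{-1/2})\big)$. So $\delta=O(b^{-1/2})$, uniformly in $\theta$.
\end{proof}

In the next two proofs we put $r(u)=1+\min\{u^2,b\}$, so that $\beta r=\beta+t\ell$. Under \eqref{H} we have $\beta\to0$, and \eqref{L1} gives, for every $K$,
\begin{equation}\label{tail}
\E\big[e^{K\beta r(\xi)};\ \beta r(\xi)>2\big]=o(\beta^2),\qquad \E e^{K\beta r(\xi)}\le1+C_K\beta .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:couple}:]
We combine Marton's coupling \cite{Ma} with a weighted Pinsker inequality of the type studied in \cite{BV}. Let $h(u)=e^u-1-u$. For probability measures $q,p$ on $\R$ with $H(q|p)<\infty$, apply the entropy inequality to $f=\beta r\operatorname{sgn}(dq/dp-1)$. It gives
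\[
\int\beta r\,d|q-p|=\int f\,d(q-p)\le H(q|p)+\int h(f)\,dp\le H(q|p)+\int h(\beta r)\,dp .
\]
Sample the entries one after another. At each step, couple the conditional law of $X_e$ maximally with $P_e$. Then $X\sim Q$ and $\tilde X\sim P$, and the chain rule for entropy gives
\[
t\,\E\Delta(X,\tilde X)\le H(Q|P)+nb\,\E h(\beta r(\xi))+n\,\E h(\beta r(\zeta)).
\]
By \eqref{tail} and \eqref{moments}, $\E h(\beta r(\xi))\le C\beta^2$. For Gaussian $\zeta$ we have $\E h(\beta r(\zeta))\le C\beta^2\le C\mu^2$. In the other case $\beta r\le\mu+t\sqrt\ell$, so \eqref{L2} gives $\E h(\beta r(\zeta))\le C\mu^2$. Finally, $nb\beta^2=n\mu^2=x^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}:]
Let $Y\sim P$ be independent of $(X,\tilde X)$, and let $\E_Y$ denote averaging over $Y$. Let $W$ agree with $X$ on $R$ and with $Y$ elsewhere. Define $\tilde W$ in the same way from $\tilde X$ and $Y$. Then $\tilde W\sim P$ and $\Delta(W,\tilde W)\le\Delta:=\Delta(X,\tilde X)$. A tilde marks a quantity computed from $\tilde W$. In Steps 1 and 2, $e$ runs over the off-diagonal indices, and $\E_\xi$ is the average over an independent copy of $\xi$. Put
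\[
p_e=b\,\partial_eF(W),\qquad A_e=1+|\tilde p_e|+|\tilde W_e|,\qquad B_e=|p_e-\tilde p_e|+\sqrt{r(W_e)}\,\1_{W_e\ne\tilde W_e}.
\]
By \eqref{derivs}, Lemma \ref{lem:matrix}(iv), and Lemma \ref{lem:matrix}(ii) with $f=\phi'$,
\begin{equation}\label{AB}
\E A_e^4\le C,\qquad \sum_eB_e^2\le Cb\,\Delta .
\end{equation}
Let $\gamma_e(u)=b\,\E_YF(W^{e\to u})$, $c_e=\gamma_e'(0)$ and $T_e=\gamma_e(\xi)-\E_\xi\gamma_e(\xi)$. Then
\[
\psi_{R,e}(X)=\log\E_\xi e^{\beta T_e},\qquad t^2v_{R,e}(\tilde X)=\beta^2\,\E_\xi\tilde T_e^2 .
\]
Apply Lemma \ref{lem:matrix}(i), using Taylor's formula for arguments of size at most $\sqrt b$ and the uniform bounds for larger ones. We get
\begin{equation}\label{T}
|T_e|\le C\big(|c_e|\sqrt{r(\xi)}+r(\xi)\big),\qquad |c_e|\le C\,\E_Y(A_e+B_e),\qquad |\tilde c_e|\le C\,\E_YA_e .
\end{equation}
In particular $\E_\xi T_e^2\le C(1+c_e^2)$ and $\E\tilde T_e^2\le C$.

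\medskip\noindent\textbf{Step 1: expansion of $\psi$.}
We claim that for large $n$,
\begin{equation}\label{step1}
\Big|\log\E_\xi e^{\beta T_e}-\frac{\beta^2}2\E_\xi T_e^2\Big|\le\e\beta^2(1+c_e^2)+\e\beta c_e^2\,\1_{\beta c_e^2>1}.
\end{equation}
Suppose $\beta c_e^2\le1$, and write $r=r(\xi)$. Then $\beta|T_e|\le C(\sqrt{\beta r}+\beta r)$. So
\[
\Big|e^{\beta T_e}-1-\beta T_e-\frac{\beta^2T_e^2}2\Big|\le C\beta^2(1+c_e^2)\,r^2\sqrt{\beta r}\,\1_{\beta r\le2}+e^{C\beta r}\1_{\beta r>2}.
\]
The right side has mean $o(\beta^2)(1+c_e^2)$, by dominated convergence and \eqref{tail}. Since $\beta^2(1+c_e^2)=O(\beta)$, we may take logarithms, and \eqref{step1} follows.

Suppose $\beta c_e^2>1$. By \eqref{T}, $|T_e|\le\frac\e2c_e^2+K_\e r$. So \eqref{tail} gives $0\le\log\E_\xi e^{\beta T_e}\le\frac\e2\beta c_e^2+C_\e\beta\le\e\beta c_e^2$. Also $\beta^2\E_\xi T_e^2\le C\beta^2c_e^2\le\e\beta c_e^2$. This proves \eqref{step1}.

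By considering which of $\E_YA_e$ and $\E_YB_e$ is larger, we find $c_e^2\1_{\beta c_e^2>1}\le C\,\E_Y(B_e^2+\beta A_e^4)$. Sum \eqref{step1} over $e$ and take expectations. By \eqref{AB}, the total is at most
\[
C\e\big(\beta^2nb+\beta b\,\E\Delta\big)=C\e\big(x^2+t\,\E\Delta\big).
\]

\noindent\textbf{Step 2: comparison of the variances.}
By Jensen's inequality, $\E_\xi(T_e-\tilde T_e)^2\le\E_Ys_e^2$, where $s_e^2$ is the variance in $\xi$ of $bF(W^{e\to\xi})-bF(\tilde W^{e\to\xi})$. If $W_e\ne\tilde W_e$, then $B_e\ge1$. The bounds \eqref{T} also hold before averaging over $Y$, so in this case
\[
s_e^2\le C(A_e^2+B_e^2)\le\e A_e^4+C_\e B_e^2 .
\]
If $W_e=\tilde W_e$, Taylor's formula at $W_e$ gives
\[
s_e^2\le2B_e^2+\E_\xi\big[(\xi-\tilde W_e)^4\omega_e^2\big],
\]
where $\omega_e\le C$ is the maximum of $|q_e(W^{e\to u})-q_e(\tilde W^{e\to u})|$ over $u$ between $W_e$ and $\xi$. Since $\E\xi^4<\infty$, there is $L$ such that the event $|\xi-\tilde W_e|>L$ contributes at most $\e$ to $\E s_e^2$. Outside this event $\omega_e\le|q_e(W)-q_e(\tilde W)|+o(1)$, by the second part of Lemma \ref{lem:matrix}(iii). Its first part, with $\e/L^4$ in place of $\e$, and \eqref{AB} now give
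\[
\sum_e\E(T_e-\tilde T_e)^2\le C\e\,nb+C_\e b\,\E\Delta .
\]
For $\e<1$ we have $|T^2-\tilde T^2|\le\sqrt\e\,\tilde T^2+2\e^{-1/2}(T-\tilde T)^2$. Therefore
\[
\beta^2\sum_e\E\big|\E_\xi T_e^2-\E_\xi\tilde T_e^2\big|\le C\sqrt\e\,x^2+C_\e\beta\,t\,\E\Delta .
\]
Since $\beta\to0$ and $\e$ is arbitrary, the off-diagonal terms obey both claimed bounds.

\medskip\noindent\textbf{Step 3: the diagonal.}
For $e=(j,j)$ let $\gamma_e(u)=\sqrt b\,\E_YF(W^{e\to u})$, $c_e=\gamma_e'(0)$ and $T_e=\gamma_e(\zeta)-\E_\zeta\gamma_e(\zeta)$. Then $\psi_{R,e}(X)=\log\E_\zeta e^{\mu T_e}$ and $t^2v_{R,e}(\tilde X)=\mu^2\E_\zeta\tilde T_e^2$. By Lemma \ref{lem:matrix}(i), $|\gamma_e'|\le C$, $|\gamma_e''|\le C/\sqrt b$, and the oscillation of $\gamma_e$ is at most $C\sqrt b$. We claim that, uniformly,
\begin{equation}\label{step3}
\E_\zeta T_e^2=\sigma^2c_e^2+o(1),\qquad \log\E_\zeta e^{\mu T_e}=\frac{\mu^2}2\big(\sigma^2c_e^2+o(1)\big).
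\end{equation}
The first formula follows from $|\gamma_e(u)-\gamma_e(0)-c_eu|\le C|u|\sqrt{\ell(u)}$ and dominated convergence.

For the second, suppose first that $\mu\to0$ and \eqref{L2} holds. We have $\mu|T_e|\le C(\mu+t\sqrt{\ell(\zeta)})$. On $\{t\sqrt{\ell(\zeta)}\le1\}$, the remainder of the second order expansion of $e^{\mu T_e}$ is at most $C\mu^2(1+\zeta^2)\min\{1,\mu(1+|\zeta|)\}$. On the complement it is at most $e^{Ct\sqrt{\ell(\zeta)}}$. Both contributions are $o(\mu^2)$. Suppose next that $\zeta$ is Gaussian. Write $\mu T_e=\mu c_e\zeta+S$, where $S$ is centred and $|S|\le C\beta(1+\zeta^2)$. Then $\log\E_\zeta e^{KS}=O(\beta^2)=o(\mu^2)$ for every real $K$. Apply \eqref{holder} and let $p\to1$. This proves \eqref{step3}.

Finally, $|c_e-\E_Y\phi'(M(W))_{jj}|\le C\,\E_Y\sqrt{\ell(W_e)}$, and the same holds with tildes. With Lemma \ref{lem:matrix}(ii) this gives $\sum_e\E(c_e-\tilde c_e)^2\le C(\E\Delta+n/b)$, where the sum is over the diagonal. Since $c_e$ and $\tilde c_e$ are bounded and $\mu^2=\beta t$,
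\[
\mu^2\sum_e\E|c_e^2-\tilde c_e^2|\le\e x^2+C_\e\big(\beta t\,\E\Delta+x^2/b\big).
\]
Together with \eqref{step3}, this shows that the diagonal terms obey both bounds as well.
\end{proof}

\end{document}
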